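\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\LARGE \bf Input Design for SISO LTI Models under a Constant Amplitude Bound: The Convex Relaxation Has Worst-Case Ratio $1/N$ up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a logarithmic factor, the worst-case accuracy of the semidefinite relaxation of time-domain input design. Manchester (2010) stated that the best amplitude-constrained input always attains $2/\pi$ of the relaxed optimum. This is false. For single-input single-output linear time-invariant models with $N$ parameters, started at rest and subject to a constant amplitude bound, the ratio can be below $e/N$ for each of the D-, E- and A-optimality criteria. The main result is a nearly matching guarantee: for every such model, every experiment length and every nonnegative concave criterion, the ratio is at least $c/(N\log^2 2N)$. If the sensitivity impulse responses have length at most $L$ and the experiment has length $n\ge L$, the worst-case ratio is $(n-L+1)/n$ up to a factor $O(\log^3 2n)$. With time-varying bounds, or with two inputs, no positive guarantee exists even for two parameters.
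\end{abstract}

\section{Introduction}

The accuracy of an identified model depends on the signal used to excite the plant. Optimal input design chooses this signal to make the Fisher information matrix large. For long experiments under power constraints this is a convex problem in the input spectrum \cite{GP,JH}. For a finite experiment with an amplitude limit it is nonconvex.

Manchester \cite{M} proposed a semidefinite relaxation of the latter problem. Theorem 1 of \cite{M} asserts that the true optimum $v^\star$ and the relaxed optimum $v_R$ satisfy $v^\star\ge\frac2\pi v_R$ for every nonnegative concave criterion. Later work has compared related relaxations with feasible designs numerically \cite{MMB}. Near-optimal bounded inputs are also known for finite impulse response (FIR) models when the number of experiments is proportional to the model order \cite{TBPR}. We know of no published correction of the $2/\pi$ bound.

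Here we find what can be guaranteed for one experiment on a single-input single-output (SISO) linear time-invariant (LTI) model with $N$ parameters, started at rest, with a constant amplitude bound. For every experiment length $n\ge N$,
\begin{equation}\label{eq:law}
\frac{c}{N\log^2 2N}\ \le\ \inf\frac{v^\star}{v_R}\ \le\ \frac1N ,
\end{equation}
where the infimum is over such models and all nonnegative concave criteria. The right-hand inequality comes from an elementary example. The main work is the left-hand one, which shows that neither a long horizon nor complicated dynamics can make that example much worse. The logarithmic gap in (\ref{eq:law}) remains open.

\subsection{Semidefinite Relaxations with Matrix Objectives}

Following Goemans and Williamson \cite{GW}, Nesterov \cite{Nes} proved the ratio $2/\pi$ for maximizing one positive semidefinite form over a cube. This covers $N=1$. The proof in \cite{M} writes the criterion as a minimum of affine functions and selects one that is active at the optimal input. Its equation (14) then assumes that the same input maximizes that affine function. This saddle-point property can fail on a nonconvex feasible set.

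For the minimum of $m$ positive semidefinite forms over a real Euclidean ball, the worst-case ratio is of order $1/m^2$ \cite{LSTZ}. A matrix inequality involves a continuum of forms, and Section \ref{sec:other} shows that in general no positive ratio survives. Any guarantee must therefore use the structure of the dynamics.

Our input is the sum of a minimum-phase signal and a conditioned Gaussian signal. The construction uses several known ideas: the energy-delay property of minimum-phase signals \cite{OS}, testing a Hankel operator on damped exponentials \cite{Bon}, spectral sparsification \cite{BSS,CHS}, and the Rademacher--Menshov decomposition of a triangular sum. Section \ref{sec:memory} lowers a peak by dispersing phases, an idea familiar from \cite{Sch}.

\subsection{Paper Structure}
Section \ref{sec:problem} formulates the problem and Section \ref{sec:main} proves (\ref{eq:law}). Section \ref{sec:ext} treats finite memory and other constraints. Section \ref{sec:example} revisits the example system of \cite{M}, and Section \ref{sec:conc} concludes.

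\subsection{Notation}
A prime denotes transpose, and $X\ge Y$ means that $X-Y$ is positive semidefinite. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. A signal is identified with the series $x=\sum_{t\ge0}x_tz^t$ in the delay $z$, and $\|x\|_{[n]}^2=\sum_{t<n}|x_t|^2$. Integrals and norms $\|\cdot\|_p$ refer to normalized measure on the unit circle $\mathbb T$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{The Experiment Design Problem}\label{sec:problem}

The plant starts at rest and is observed at times $0,\dots,n-1$. Let $f_1,\dots,f_N$ be the impulse responses of the sensitivity filters $\mathcal H^{-1}\partial\mathcal G/\partial\theta_i$, where $\mathcal G$ is the plant model and $\mathcal H$ the noise model. Any real sequences of length $n$ can occur, for instance in a linearly parametrized model. With $f_a=\sum_ia_if_i$, the reduced information matrix of \cite{M} is given by
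\begin{equation}\label{eq:info}
a'\bar I(u)a=\|uf_a\|_{[n]}^2,\qquad a\in\mathbb R^N .
\end{equation}
We use (\ref{eq:info}) to define a real symmetric matrix $\bar I(u)$ for complex and vector-valued signals as well.

\subsection{Constraints and Relaxation}
An input is \emph{feasible} if it is real and scalar with $|u_t|\le1$ for $t<n$. The matrix $\bar I(u)$ is linear in $uu'$. The relaxation replaces $uu'$ by any member of
\[
R=\{U\in\mathbb R^{n\times n}: U\ge0,\ U_{tt}\le1\}.
\]
Factor $U_{st}=g_s'g_t$ and put $g=\sum_{t<n}g_tz^t$. Then $|g_t|\le1$, and the relaxed information matrix $\bar I(U)$ equals $\bar I(g)$.

\subsection{Optimality Criteria}
For a nonnegative concave function $J$ on the positive semidefinite cone, put
\[
v^\star=\sup_{u\text{ feasible}}J(\bar I(u)),\qquad v_R=\sup_{U\in R}J(\bar I(U)).
\]
Ratios are considered only when $v_R>0$. We take the classical criteria in their nonnegative homogeneous forms:
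\[
J_D(X)=(\det X)^{1/N},\qquad J_E(X)=\lambda_{\min}(X),\qquad J_A(X)=1/\Tr X^{-1}.
\]

Every such $J$ is monotone, because $J(X+Y)\ge(1-1/s)J(X)+J(X+sY)/s$ for $Y\ge0$ and all $s\ge1$. Also $J(\rho X)\ge\rho J(X)$ for $0\le\rho\le1$. Hence $v^\star\ge\rho v_R$ follows once every $U\in R$ admits a feasible $u$ with $\bar I(u)\ge\rho\bar I(U)$.

\section{Accuracy under a Constant Amplitude Bound}\label{sec:main}

The first result limits every possible guarantee. It applies to any model that is locally identifiable from the first $N$ samples after its dead time, when the experiment stops there.

\begin{theorem}\label{thm:example}
Let $n\ge N$. Suppose that, modulo $z^n$, the $f_i$ span the same space as $z^{n-N},\dots,z^{n-1}$. Then for $J_D$,
\[
v^\star/v_R=(N!)^{-1/N}<e/N .
\]
For every $\epsilon>0$, a linear change of parameters makes the ratio at most $1/N$ for $J_E$ and at most $1/N+\epsilon$ for $J_A$.
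\end{theorem}

The main result is that this is nearly the worst case.

\begin{theorem}\label{thm:main}
For all $n,N\ge1$, all real $f_1,\dots,f_N$ and every $U_0\in R$, there is a feasible input $u$ with
\[
\bar I(u)\ge\rho\,\bar I(U_0),\qquad \rho=\max\left\{\frac1n,\ \frac{c}{N\log^2 2N}\right\}.
\]
Consequently $\rho v_R\le v^\star\le v_R$ for every nonnegative concave $J$.
\end{theorem}

In particular, the infimum in (\ref{eq:law}) is exactly $1/N$ when $n=N$.

\medskip
\noindent{\em Proof of Theorem \ref{thm:example}:}
Removing the common delay, we may assume $n=N$. The ratio for $J_D$ does not depend on the coordinates, so take $f_i=z^{i-1}$. Then $\bar I(u)=T'T$, where $T$ is the lower triangular Toeplitz matrix of $u$. Thus $\det\bar I(u)=u_0^{2N}$ and $v^\star=1$. The design $U=I$ gives $\diag(N,N-1,\dots,1)$. No member of $R$ gives a larger diagonal entry, so Hadamard's inequality yields $v_R=(N!)^{1/N}$.

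Next take $f_1=1$ and $f_i=\kappa z^{i-1}$ for $i\ge2$. Whenever $\bar I(u)$ is invertible, the first diagonal entry of its inverse is $u_0^{-2}\ge1$. So $v^\star\le1$ for both $J_E$ and $J_A$. At $U=I$, we have $J_E=N$ once $\kappa^2\ge N$, and $J_A\to N$ as $\kappa\to\infty$. \hfill$\Box$

\medskip
The proof of Theorem \ref{thm:main} uses the following sparsification theorem.

\begin{theorem}[\cite{CHS}]\label{thm:sparse}
Let $B_1,\dots,B_p$ be real positive semidefinite $d\times d$ matrices with sum $B$. There are $y_i\ge0$, at most $Cd$ of them nonzero, such that $B\le\sum_iy_iB_i\le2B$.
\end{theorem}

It also uses a classical consequence of causality. Recall that a minimum-phase, or \emph{outer}, function $w$ is one for which $\log|w|$ in the disc is the Poisson integral of its boundary values.

\begin{lemma}\label{lem:causal}
If $\Phi$ is an analytic matrix function of norm at most one in the unit disc, then $\|\Phi x\|_{[n]}\le\|x\|_{[n]}$ and $\bar I(\Phi x)\le\bar I(x)$. If $x$ is bounded and analytic, $w$ is scalar and outer, and $|x|\le|w|$ on $\mathbb T$, then $\bar I(x)\le\bar I(w)$.
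\end{lemma}

\noindent{\em Proof:}
The first $n$ coefficients of $\Phi x$ depend only on the first $n$ of $x$. Truncate $x$ and apply Parseval's identity. The same argument applies to $xf_a$. For the last statement take $\Phi=x/w$. \hfill$\Box$

\medskip
This already gives the bound $1/n$. If $g\ne0$ represents $U_0$, the Fej\'er--Riesz theorem gives a real outer polynomial $w$ with $|w|=|g|$ on $\mathbb T$. Then
\begin{equation}\label{eq:FR}
\bar I(w)\ge\bar I(U_0),\qquad \|w\|_2^2=\Tr U_0\le n,
\end{equation}
so $w/\sqrt n$ is feasible. To remove the dependence on $n$, we first make the spectrum sparse and only then factor it.

\subsection{Damped Tones and Their Spectral Factor}

A \emph{tone} of integer duration $\ell\ge1$ and frequency $\xi\in\mathbb T$ is the signal
\[
\phi(z)=\ell^{-1}\bigl(1-(1-1/\ell)\bar\xi z\bigr)^{-2}.
\]
With $\Delta(\zeta)=1+\ell|\zeta-\xi|$, we have $\ell\Delta^{-2}\le|\phi|\le9\ell\Delta^{-2}$ on $\mathbb T$. This gives the first two of the estimates
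\begin{equation}\label{eq:tone}
\int|\phi|\le C,\qquad \int|\phi|^{2/3}\le C\ell^{-1/3},\qquad
\frac{|\phi(\zeta)|}{|\phi(\tilde\zeta)|}\le(1+\ell|\zeta-\tilde\zeta|)^2\quad(\zeta,\tilde\zeta\in\mathbb T).
\end{equation}
The third follows from $|1-(1-1/\ell)\bar\xi\zeta|\ge1/\ell$.

\begin{lemma}\label{lem:tones}
Let $x$ be a vector-valued signal supported on $[\ell-1,2\ell-1)$, with $|x_t|\le1$. There are tones $\phi_1,\dots,\phi_\ell$ of duration $\ell$ and amplitudes $A_j\ge0$ such that
\[
\bar I(x)\le\sum_jA_j^2\bar I(\phi_j),\qquad \sum_jA_j^2\le C.
\]
\end{lemma}

\noindent{\em Proof:}
Assume $x\neq0$. Take the $\ell$th roots of unity $\xi_j$ as frequencies, with corresponding functions $\Delta_j$. Then $\sum_j\Delta_j^{-2}\le C$ on $\mathbb T$.

The Jackson kernel $|\sum_{0\le i<\lceil\ell/2\rceil}\zeta^i|^4$ is a trigonometric polynomial of degree at most $\ell-1$. Its rotations by the $\xi_j$ therefore have a constant sum, which is of order $\ell^4$. Dividing by this sum gives trigonometric polynomials $\psi_j$ with $\sum_j\psi_j=1$ and $0\le\psi_j\le C\Delta_j^{-4}$. Put
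\[
A_j=\frac{C_1}{\ell}\sup_{\mathbb T}\frac{|x|}{\Delta_j},\qquad \Phi_j=\frac{\psi_jx}{A_j\phi_j}.
\]
Each $\Phi_j$ is a polynomial, because $x$ vanishes before time $\ell-1$. Moreover $|\Phi_j|\le C/(C_1\Delta_j)$ on $\mathbb T$. For a large absolute constant $C_1$, the matrix with columns $\Phi_j$ is thus a contraction. It maps $(A_j\phi_j)_j$ to $x$, and Lemma \ref{lem:causal} gives the first claim.

Divide $\mathbb T$ into $\ell$ equal arcs, and let $\mu_i$ be the maximum of $|x|^2$ on arc $i$. Then $\sum_jA_j^2\le C\ell^{-2}\sum_i\mu_i$. Each $\mu_i$ is at most the mean plus the total variation of $|x|^2$ on its arc. Hence
\[
\sum_i\mu_i\le\ell\|x\|_2^2+C\|x\|_2\|dx/dz\|_2\le C\ell^2,
\]
which proves the second claim. \hfill$\Box$

\medskip
The next lemma shows that the spectral factor of a family of tones is controlled, at time $t$, by the tones whose durations are not far from $t$.

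\begin{lemma}\label{lem:outer}
Let $\phi_1,\dots,\phi_p$ be tones of durations $\ell_j$, let $A_j>0$, and let $w$ be outer with $|w|^2=\sum_jA_j^2|\phi_j|^2$ on $\mathbb T$. For every $\Lambda\ge p$ and $t\ge0$,
\begin{equation}\label{eq:outer}
|w_t|\le C\sum_{j:\ \Lambda^{-1}\le\ell_j/(t+1)\le\Lambda}A_j\ +\ C\Bigl(\frac p\Lambda\Bigr)^{1/3}\sum_{j=1}^pA_j .
\end{equation}
\end{lemma}

\noindent{\em Proof:}
Put $\tau=t+1$, $\varrho=1-1/(2\tau)$ and $\Sigma=\sum_jA_j$. Note that $\varrho^t\ge1/2$. Write $\mathcal P[h](\zeta)$ for the Poisson integral of $h$ at $\varrho\zeta$.

Call a tone short if $\ell_j<\tau/\Lambda$ and long if $\ell_j>\Lambda\tau$. On $\mathbb T$ define
\[
h_1=\Bigl(\sum_{\rm short}A_j^2|\phi_j|^2\Bigr)^{1/2},\qquad h_2=\sum_{\rm neither}A_j|\phi_j|,\qquad h_3=\sum_{\rm long}A_j|\phi_j|.
\]
Then $h_1\le|w|\le h_1+h_2+h_3$. Let
\[
H(\zeta)=\exp\mathcal P\bigl[\log(h_1(\zeta)+h_2+h_3)\bigr](\zeta),
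\]
where $h_1(\zeta)$ is held constant in the integral. Thus $H\ge h_1$.

Jensen's inequality and subadditivity of $x^{2/3}$ give
\[
H^{2/3}\le(h_1+\mathcal P[h_2])^{2/3}+\mathcal P[h_3^{2/3}].
\]
The Poisson kernel has $L^{3/2}$ norm at most $C\tau^{1/3}$. By (\ref{eq:tone}) and the inequalities of Young and H\"older,
\[
\|\mathcal P[h_3^{2/3}]\|_{3/2}\le C\sum_{\rm long}A_j^{2/3}(\tau/\ell_j)^{1/3}\le C(p/\Lambda)^{1/3}\Sigma^{2/3}.
\]
Apply Minkowski's inequality in $L^{3/2}$ and raise the result to the power $3/2$. Since $\int(h_1+h_2)\le C\Sigma$ and $p\le\Lambda$, we obtain
\begin{equation}\label{eq:H}
\int(H-h_1)\le\int h_2+C(p/\Lambda)^{1/3}\Sigma .
\end{equation}
If there are no short tones, then $h_1=0$ and $|w(\varrho\zeta)|\le H(\zeta)$. In that case $|w_t|\le2\int H$, and (\ref{eq:outer}) follows.

Otherwise $t\ge1$ and $h_1>0$. Put $\kappa=\log(H/h_1)\ge0$. For $\zeta,\xi\in\mathbb T$,
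\[
\Bigl|\log\frac{|w(\xi)|}{h_1(\zeta)}\Bigr|\le\log\Bigl(1+\frac{h_2(\xi)+h_3(\xi)}{h_1(\zeta)}\Bigr)+\Bigl|\log\frac{h_1(\xi)}{h_1(\zeta)}\Bigr|.
\]
By (\ref{eq:tone}), the last term is at most $2(\tau|\xi-\zeta|/\Lambda)^{1/2}$. Its Poisson integral at $z=\varrho\zeta$ is therefore at most $\eta=C\Lambda^{-1/2}$. So the Poisson integral of the left side is at most $\kappa(\zeta)+\eta$. In particular $|w(z)|\le CH(\zeta)$.

Let $\tilde z=ze^{\pm i\pi/t}$, so that $|z-\tilde z|\le C(1-\varrho)$. As a function of $\xi$, the difference $\frac{\xi+z}{\xi-z}-\frac{\xi+\tilde z}{\xi-\tilde z}$ has mean zero, and its modulus is at most $C$ times the Poisson kernel at $z$. The Herglotz formula for $\log w$ now gives
\[
|\log w(z)-\log w(\tilde z)|\le C(\kappa(\zeta)+\eta).
\]
We use this estimate at both endpoints, together with $|e^x-e^y|\le(|e^x|+|e^y|)\min(1,|x-y|)$. Rotation by $\pi/t$ changes the sign of the $t$th coefficient, so
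\[
2\varrho^t|w_t|\le\int|w(\varrho\zeta)-w(\varrho\zeta e^{i\pi/t})|\le C\int H\min(1,\kappa+\eta).
\]
Since $h_1\kappa\le H-h_1$, the last integrand is at most $2(H-h_1)+\eta h_1$. Together with (\ref{eq:H}), this proves (\ref{eq:outer}). \hfill$\Box$

\subsection{Constructing the Input}

The tones will supply the information from individually important stretches of the input. A Gaussian signal will supply the rest, including information that builds up coherently over many time scales.

\medskip
\noindent{\em Proof of Theorem \ref{thm:main}:}
It remains to prove the bound that is independent of $n$. Put
\[
K=C_0N,\qquad M=K^{15},\qquad \lambda=60\log K,
\]
where $C_0\ge8$ is a sufficiently large absolute integer.

\smallskip
\noindent{\em Step 1: Normalization.}
All information matrices vanish on directions $a$ with $\|f_a\|_{[n]}=0$. We discard these directions, which can only reduce $N$. Let $V\in R$ maximize $\det(\bar I(U_0)+\bar I(V))$, and let $g$ represent $(U_0+V)/2$. Change the parameter coordinates so that $\bar I(g)=I$. Then $\bar I(U_0)\le2I$.

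For a scalar signal $u$, let $X(u)$ be the matrix whose $(s,i)$ entry is the coefficient of $z^{n-1-s}$ in $uf_i$. Its rows $s=0,1,\dots$ count backwards from the end of the experiment and vanish for $s\ge n$. We have $\bar I(u)=X(u)'X(u)$ for real $u$, and time invariance reads
\begin{equation}\label{eq:shift}
\text{row $s$ of }X(z^lu)\ =\ \text{row $s+l$ of }X(u).
\end{equation}
For a vector-valued signal we stack the matrices of its components. The projection $\Pi_W$ keeps the rows $s\in W$ of each component.

First-order optimality of $V$ gives $\Tr\bar I(\tilde V)\le\Tr\bar I(V)\le2N$ for all $\tilde V\in R$. By semidefinite duality, there are weights $d_t\ge0$, zero for $t\ge n$, such that every real signal satisfies
\begin{equation}\label{eq:dual}
\|X(x)\|_F^2\le\sum_td_t|x_t|^2,\qquad \sum_td_t\le2N .
\end{equation}

\smallskip
\noindent{\em Step 2: Splitting the information.}
Cover $[0,n)$ by the blocks $[2^j-1,2^{j+1}-1)$. Call a block \emph{heavy} if its total weight exceeds $K^{-6}$. Merge consecutive non-heavy blocks into \emph{light} intervals, closing an interval when its weight exceeds $K^{-6}$, or when a heavy block or the end is reached. Each light interval has weight at most $2K^{-6}$.

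List the heavy blocks and light intervals as $[T_k,T_{k+1})$ for $0\le k<m$. Then
\begin{equation}\label{eq:doubling}
m\le4NK^6+1\le K^7,\qquad T_{k+1}+1\ge2(T_k+1).
\end{equation}
Let $g^k$ be the restriction of $g$ to interval $k$, and put $S_k=\lfloor T_k/M\rfloor$. We divide the rows of $X(g^k)$ into three ranges.

The rows $s\ge MT_{k+1}$ are negligible. Indeed, the signals $z^{lT_{k+1}}g^k$ have disjoint supports, so (\ref{eq:shift}) and (\ref{eq:dual}) give
\[
\|\Pi_{[MT_{k+1},\infty)}X(g^k)\|_F^2\le\frac1M\sum_{l=0}^{M-1}\|X(z^{lT_{k+1}}g^k)\|_F^2\le\frac{2N}M .
\]
The sum of these parts over $k$ has norm at most $m\sqrt{2N/M}\le1/2$.

The middle rows are $W_k=[S_k,MT_{k+1})$. If $s\in W_k$, then $T_k+1\le M(s+1)$ and $T_{k+1}+1\ge(s+1)/M$. By (\ref{eq:doubling}), each $s$ lies in at most $2\log_2M+2$ of the sets $W_k$.

The rows $s<S_k$ contribute the triangular sum $\sum_{i<k}\Pi_{[S_i,S_{i+1})}X(g^k)$. Group the pairs $i<k$ by the smallest dyadic interval of indices $\alpha$ containing both. The sum becomes $\sum_\alpha\Pi_{W_\alpha}X(g^\alpha)$, where
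\[
W_\alpha=\bigcup_{i\text{ in the left half of }\alpha}[S_i,S_{i+1}),\qquad g^\alpha=\sum_{k\text{ in the right half of }\alpha}g^k .
\]
The first index $k$ of the right half determines $\alpha$, so there are fewer than $m$ terms. For this $k$ write $T_\alpha=T_k$ and $S_\alpha=S_k$. Then $W_\alpha\subset[0,S_\alpha)$, and $g^\alpha$ vanishes before time $T_\alpha\ge MS_\alpha$. There are at most $\lceil\log_2m\rceil$ lengths of $\alpha$. For each length, the $W_\alpha$ are disjoint, and so are the time intervals carrying the $g^\alpha$.

Altogether each row lies in at most $\lambda$ of the sets $W_k,W_\alpha$. Since $X(g)$ is an isometry, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:split}
\frac1{4\lambda}I\le\sum_{k\ \rm heavy}\bar I(g^k)+B,
\end{equation}
where
\[
B=\sum_{k\ \rm light}X(g^k)'\Pi_{W_k}X(g^k)+\sum_\alpha X(g^\alpha)'\Pi_{W_\alpha}X(g^\alpha).
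\]

\smallskip
\noindent{\em Step 3: The minimum-phase part.}
Apply Lemma \ref{lem:tones} to every heavy block. Divide the block indices $j$ into runs of $\lceil\lambda\rceil$ consecutive integers. Within each run, apply Theorem \ref{thm:sparse} to the matrices $A^2\diag(\bar I(\phi),1)$ of its tones.

This leaves at most $CN$ tones in the run, with no loss of information. The extra coordinate shows that their new amplitudes satisfy $\sum A^2\le C\lambda$. Hence $\sum A\le C\sqrt{N\lambda}$ in each run. At most $m$ runs contain tones.

Add the conjugate of each tone with the same amplitude. We now have $p\le CNm$ tones, and their outer factor $w$ can be taken real. Apply Lemma \ref{lem:outer} with $\Lambda=pm^3$. Since $\log\Lambda\le C\lambda$, the first sum in (\ref{eq:outer}) meets at most $C$ runs. The second term is at most $Cm^{-1}\cdot m\sqrt{N\lambda}$. Together with Lemma \ref{lem:causal}, this gives
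\begin{equation}\label{eq:w}
\bar I(w)\ge\sum_{k\ \rm heavy}\bar I(g^k),\qquad \sup_t|w_t|\le C\sqrt{N\lambda}.
\end{equation}
If there are no heavy blocks, take $w=0$.

\smallskip
\noindent{\em Step 4: The Gaussian part.}
Form a list of pairs $(x^\beta,W^\beta)$ consisting of $(g^k,W_k)$ for each light $k$, and of
\[
\bigl(M^{-1/2}z^{-lS_\alpha}g^\alpha,\ W_\alpha+lS_\alpha\bigr)\qquad\text{for each $\alpha$ and }0\le l<M.
\]
All these signals vanish at negative times. By (\ref{eq:shift}), $B=\sum_\beta X(x^\beta)'\Pi_{W^\beta}X(x^\beta)$.

We claim that
\begin{equation}\label{eq:power}
\sum_\beta|x^\beta_t|^2\le\lambda\qquad\text{for every }t.
\end{equation}
The light intervals contribute at most $1$. Those $\alpha$ with $T_\alpha\le t$ contribute at most $1$ for each length of $\alpha$. If $T_\alpha>t$, a nonzero term requires $t\ge T_\alpha(1-l/M)$, so $\alpha$ contributes at most $t/T_\alpha\le(t+1)/(T_\alpha+1)$. By (\ref{eq:doubling}) these last contributions sum to at most $2$. This proves (\ref{eq:power}).

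For a list of real vectors $\gamma=(\gamma_\beta)$, define the linear maps
\[
r(\gamma)=\sum_\beta\gamma_\beta'x^\beta,\qquad Z(\gamma)=X(r(\gamma)),\qquad Y(\gamma)=\sum_\beta\Pi_{W^\beta}X(\gamma_\beta'x^\beta).
\]
For standard Gaussian $\gamma$, (\ref{eq:dual}) and (\ref{eq:power}) give
\begin{equation}\label{eq:moments}
\mathbb E\,Y'Z=\mathbb E\,Y'Y=B,\qquad \mathbb E\|Y\|_F^2\le\mathbb E\|Z\|_F^2\le2N\lambda .
\end{equation}
The map $Y$ has small norm. The light windows overlap at most $\lambda$ times. The shifted windows are disjoint for each $\alpha$, so they overlap at most $m$ times. Hence (\ref{eq:dual}) gives
\[
\|Y(\gamma)\|_F\le\bigl(\sqrt{2\lambda K^{-6}}+\sqrt{2Nm/M}\bigr)|\gamma|\le\nu|\gamma|,\qquad \nu=2\sqrt\lambda\,K^{-3}.
\]

To prevent cancellation between $w$ and $r$, we now take $\gamma$ to be standard Gaussian on the subspace
\[
\mathcal S=\{\gamma: X(w)'Z(\gamma)=0\}.
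\]
This subspace has codimension at most $N^2$, and on it
\begin{equation}\label{eq:add}
\bar I(w+r)=\bar I(w)+Z'Z .
\end{equation}
Choose an orthonormal basis of $\mathcal S$ and complete it to a basis of the whole space. Let $Y_i,Z_i$ be the images of the basis vectors. By (\ref{eq:moments}), $B=\sum_iY_i'Z_i$ and $\sum_i\|Z_i\|_F^2\le2N\lambda$. Restricting to $\mathcal S$ removes at most $N^2$ terms, so
\[
\|\mathbb E\,Y'Z-B\|_F\le N\nu\sqrt{2N\lambda}.
\]
Apply the adjoint of $Y$ to each of the $N$ matrices having a given vector $y$ as their only nonzero column. This gives $\sum_i|Y_i'y|^2\le N\nu^2|y|^2$. The variance formula for Gaussian quadratic forms then yields
\[
\mathbb E\|Y'Z-\mathbb E\,Y'Z\|_F^2\le2\sum_{i,j}\|Y_i'Z_j\|_F^2\le4N^2\lambda\nu^2 .
\]
Thus $\mathbb E\|Y'Z-B\|_F\le9\lambda K^{-3/2}$. The same argument applies to $Y'Y$. Since $(Z-Y)'(Z-Y)\ge0$,
\begin{equation}\label{eq:Z}
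Z'Z\ge Y'Z+Z'Y-Y'Y\ge B-\epsilon I
\end{equation}
for a nonnegative random variable $\epsilon$ with $\mathbb E\,\epsilon\le27\lambda K^{-3/2}$.

\smallskip
\noindent{\em Step 5: Clipping.}
Let $\tilde r$ be $r$ clipped to $[-\lambda,\lambda]$. Each $r_t$ is centered Gaussian with variance at most $\lambda$, by (\ref{eq:power}). Hence $\mathbb E(r_t-\tilde r_t)^2\le\lambda e^{-\lambda/2}$, and (\ref{eq:dual}) gives $\mathbb E\|X(r-\tilde r)\|_F^2\le\lambda K^{-29}$.

For $C_0$ large enough, Markov's inequality provides $\gamma\in\mathcal S$ with
\[
\epsilon\le\frac1{8\lambda},\qquad \|X(r-\tilde r)\|_F^2\le\frac1{32\lambda}.
\]
Combining (\ref{eq:split}), (\ref{eq:w}), (\ref{eq:add}) and (\ref{eq:Z}) gives $\bar I(w+r)\ge I/(8\lambda)$. By the triangle inequality,
\[
\bar I(w+\tilde r)\ge\frac{I}{32\lambda}\ge\frac{\bar I(U_0)}{64\lambda}.
\]
Finally, $|w_t+\tilde r_t|\le C\sqrt{N\lambda}$. Dividing by this bound gives a feasible input with $\bar I(u)\ge c\,\bar I(U_0)/(N\lambda^2)$. Since $\lambda\le C\log2N$, the theorem follows. \hfill$\Box$

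\section{Finite Memory and Other Constraints}\label{sec:ext}

\subsection{Models with Finite Memory}\label{sec:memory}

Theorem \ref{thm:example} concerns the shortest informative experiment. The next result shows that a few additional samples do not remove the loss.

\begin{theorem}\label{thm:memory}
Let $1\le L\le n$ and $k=n-L+1$.

(a) For the FIR model $f_i=z^{i-1}$, $1\le i\le L$, every feasible input satisfies $J_D(\bar I(u))\le ek$. For this criterion, $v^\star/v_R\le e^2k/n$.

(b) If $f_1,\dots,f_N$ are any real polynomials of degree less than $L$, then $v^\star/v_R\ge ck/(n\log^32n)$ for every nonnegative concave $J$.
\end{theorem}

In particular, the $2/\pi$ bound fails for the FIR model whenever $k\le n/12$.

\medskip
\noindent{\em Proof of Theorem \ref{thm:memory}:}
(a) The case $k=1$ follows from the proof of Theorem \ref{thm:example}, so let $k\ge2$. Here $\bar I(u)=T'T$ for the $n\times L$ matrix $T_{tj}=u_{t-j}$. Replacing $u(z)$ by $u(\varrho z)$, with $0<\varrho<1$, multiplies the minor with rows $t_0<\dots<t_{L-1}$ by $\varrho^{\sum_j(t_j-j)}$. This exponent is at most $L(k-1)$. The Cauchy--Binet formula and Hadamard's inequality give
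\[
\det\bar I(u)\le\varrho^{-2L(k-1)}\det\bar I(u(\varrho z))\le\varrho^{-2L(k-1)}(1-\varrho^2)^{-L}.
\]
Taking $\varrho^2=1-1/k$ gives $J_D(\bar I(u))\le ek$. The design $U=I$ has determinant $n!/(n-L)!\ge(n/e)^L$.

(b) Let $C_2$ be a large absolute constant. If $k\le C_2\log2n$, the bound $1/n$ suffices. Otherwise put $\ell=\lfloor k/4\rfloor$ and $m=\lfloor k/(C_2\log2n)\rfloor$.

Split a relaxed design as $g=g^1+z^{2\ell}g^2$ with $\deg g^1<2\ell$. Let $w$ be a real outer polynomial with $|w|^2=1+|g^1|^2+|g^2|^2$ on $\mathbb T$. Then $\|w\|_2^2\le n+1$ and $\|w\|_\infty\le n+1$. For $\deg f<L$, both $z^{2\ell}f$ and $z^{2\ell}g^1f$ have degree less than $n$. Lemma \ref{lem:causal} therefore gives
\begin{equation}\label{eq:delay}
\|f\|_{[n]}\le\|z^{2\ell}wf\|_{[n]},\qquad \|gf\|_{[n]}\le2\|z^{2\ell}wf\|_{[n]}.
\end{equation}

We use the spare delay to spread $w$ out. With independent standard Gaussians $\gamma_j$, let
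\[
\varphi(\omega)=2\sqrt{\frac{\log n}m}\sum_{j=1}^m\gamma_j\sin j\omega,\qquad \beta(e^{i\omega})=e^{i\varphi(\omega)}.
\]
The Fourier coefficients of $\beta$ are real. The variance of $\varphi(\omega)$ is at least $\log n$ when $|\sin\omega|\ge2/m$. Hence $\|\mathbb E\beta\|_2^2\le2/m+1/n\le3/m$. Each coefficient of $\beta w$ thus has mean of modulus at most $C\sqrt{n/m}$. By Parseval's identity, it is also $C\sqrt{n\log n/m}$-Lipschitz in $\gamma$.

Gaussian concentration and a union bound give a choice of $\gamma$ with
\[
\max_{|t|\le n}|(\beta w)_t|\le C\sqrt{n/m}\,\log n,\qquad \|\varphi\|_\infty\le C\log n.
\]
For the second estimate, Bernstein's inequality reduces the supremum to $Cm$ points. On the strip $|\operatorname{Im}\omega|\le1/m$ we have $|\varphi|\le e\|\varphi\|_\infty$, so $|\beta_j|\le n^Ce^{-|j|/m}$. For $C_2$ large, $b=\sum_{|j|\le\ell}\beta_jz^j$ is within $n^{-4}$ of $\beta$ on $\mathbb T$.

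Put $u=z^\ell bw$. Then $u_t^2\le C(n/k)\log^32n$ for $t<n$. The polynomial $\Phi=z^\ell b(1/z)$ satisfies $\|\Phi\|_\infty\le2$, and the polynomial $z^{2\ell}w-\Phi u$ has modulus $|1-|b|^2|\,|w|\le1/2$ on $\mathbb T$. By Lemma \ref{lem:causal},
\[
\|z^{2\ell}wf\|_{[n]}\le2\|uf\|_{[n]}+\tfrac12\|f\|_{[n]}.
\]
With (\ref{eq:delay}) this gives $\|gf\|_{[n]}\le8\|uf\|_{[n]}$. Rescaling $u$ proves (b). \hfill$\Box$

\subsection{Time-Varying Bounds, Several Inputs, and Power}\label{sec:other}

The formulation in \cite{M} allows time-varying bounds, but these admit no positive guarantee. Take $n=N=2$, $f_1=1$ and $f_2=z$, with $|u_0|\le\epsilon$ and $|u_1|\le1$. Every admissible input has $\det\bar I(u)\le\epsilon^4$. The relaxed design $\diag(\epsilon^2,1)$ has information determinant $\epsilon^2(1+\epsilon^2)$. So the ratio for $J_D$ is below $\epsilon$. Absorbing the bounds into the plant gives the same conclusion for time-varying systems with a constant bound.

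With two inputs, the model $y=\theta_1u^{(1)}+\theta_2u^{(2)}$ at $n=1$ has $v^\star=0<v_R$ for $J_D$. This holds under either amplitude or power constraints. For SISO LTI models under a single power constraint, the equality $v^\star=v_R$ stated in \cite{M} does hold, by the spectral factorization in (\ref{eq:FR}).

\section{An Illustrative Example}\label{sec:example}

The example system of \cite{M}, written in the delay variable, is
\[
\mathcal G=\frac{bz^2}{A(z)},\qquad A(z)=1+a_1z+a_2z^2,\qquad \mathcal H=1,
\]
with $b=0.1$, $a_1=-1.8$ and $a_2=0.9$. Its sensitivities are $z^2/A$, $-bz^3/A^2$ and $-bz^4/A^2$. At $n=100$, an input attaining $0.85$ of the relaxed D-optimal value is reported in \cite{M}. At $n=5$, Theorem \ref{thm:example} applies and gives
\[
v^\star=b^{4/3},\qquad v_R=6^{1/3}b^{4/3},\qquad v^\star/v_R\approx0.550<2/\pi .
\]

The theorem in \cite{M} also assumes that each form $u\mapsto\bar I(u)_{ii}$ is positive definite, which the dead time here violates. That assumption does not rescue the bound. The sensitivities $1$, $1+z$ and $1+z^2$ satisfy it at $n=3$ and give the same ratio.

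\section{Conclusions}\label{sec:conc}

For SISO LTI models started at rest, with a constant amplitude bound and $n\ge N$, the worst-case ratio of the semidefinite relaxation lies between $c/(N\log^22N)$ and $1/N$. The relaxed value thus certifies the true optimum within a factor that depends only on the number of parameters. That factor cannot be a constant, and no such factor exists for time-varying bounds or several inputs.

We have not determined whether the logarithmic factors in Theorems \ref{thm:main} and \ref{thm:memory} are necessary. Our inputs need not be binary, and the guarantees say nothing about the sign rounding proposed in \cite{M}. Whether binary inputs satisfy a similar bound is a natural next question.

\end{document}
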